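\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ym}{\mathsf{y}_{\mathsf{m}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Nonholonomic Source Seeking by Inertia:\\ Static and Global Feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a constant-speed, torque-controlled unicycle with a lateral scalar sensor needs an oscillatory input, or any controller state, to find a source. We study static laws, in which the torque is a $C^1$ function of the current reading with values in a compact positive interval. For radially symmetric fields, we determine exactly which laws work. The center of rotation converges to the source, in every such field and from every initial state, if and only if the torque moves strictly away from the value that holds the sensor at rest as the reading increases. No small parameter is involved, and such a law can be chosen from bounds on the speed and damping. The sensor is in general left on a circle around the source, which velocity feedback can make arbitrarily small. For a class of nonradial fields with quadratic growth, a law of small slope gives a global ultimate bound proportional to a one-sided calibration error, and global asymptotic stability when this error vanishes. The mechanism is the rotational inertia: without it, no static law stabilizes these motions. The price, in radial fields, is a travel time at least quadratic in the initial distance.
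\end{abstract}

\section{Introduction}
\label{sec:introduction}

A source-seeking vehicle must locate the minimum of an unknown field from the values it reads along its own path. It has no position or gradient measurement, so most controllers inject a probing signal and correlate it with the reading. This paper concerns the vehicle introduced by Wang \cite{wang}, which has constant forward speed, a yaw torque input, and a sensor mounted on its side. In \cite{wang}, a fast oscillatory torque does the steering, and a small bias torque selects the final orbit. We ask whether the bias can do the steering by itself when it is simply a fixed function of the current reading.

For kinematic unicycles, periodic probing has been applied to the forward velocity \cite{zhang} and to the angular velocity \cite{cochran,durr}. Recent work includes event-triggered updates \cite{rodrigues} and the excitation of both channels, which gives semi-global practical convergence in nonradial fields when the vehicle may reverse \cite{yang}. The sliding-mode law of \cite{matveev} avoids probing, but it uses the time derivative of the reading and switches the angular velocity instantaneously.

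For force- and torque-actuated vehicles, the usual tool is averaging under inputs of large amplitude and high frequency \cite{bullo}. Suttner and Krsti\'c have also used the vehicle's own circular motion as the probe. In \cite{sk-nonlocal}, the forward force is driven by an approximately differentiated reading, and in \cite{sk-delay}, the torque is driven by a delayed reading. The underlying idea, that a phase-shifted response converts turning into drift along a gradient, is also known in sperm chemotaxis \cite{friedrich} and in robots with sensory delay \cite{mijalkov}. We use the same idea, but take the phase shift from the inertia of the plant.

The closest stability results are \cite{sk-torque} and \cite{wang}. Both assume a radial field and use a torque whose amplitude and frequency grow as the averaging error is reduced. In \cite{sk-torque}, a forward sensor gives a locally stable circle around the source for the averaged system. In \cite{wang}, the motion with the lateral sensor at the source is practically stabilized, locally by output feedback and semi-globally with velocity measurements. The results below are global and concern the actual closed loop, with a bounded torque and no dither, filter, delay, or clock. To our knowledge, static feedback was not previously known to work for this vehicle. Unlike the adaptive bias of \cite{wang}, however, a static output law needs calibration to bring the sensor all the way to the source.

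We make three contributions. First, we characterize the bounded positive static laws that center the motion on the source in all radial fields. The condition is a monotonicity property that involves neither the inertia nor the size of the gain, and it rests on an exact Lyapunov function. Second, for nonradial fields with bounded Hessian, quadratic growth, and a linearly growing gradient, we prove a global ultimate bound for a law of small slope whose torque at the source does not exceed the resting torque of the sensor. When the two torques agree, we obtain global asymptotic stability. Third, we identify two limits of static feedback: it fails without inertia, and in radial fields the monotone laws need at least quadratic time.

Section~\ref{sec:stability} collects the stability facts we use, and Section~\ref{sec:problem} sets up the model. Section~\ref{sec:main} contains the designs and proofs. Section~\ref{sec:example} evaluates the results for the parameters of \cite{wang}, and Section~\ref{sec:conclusion} closes with open questions.

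\section{Asymptotic Stability}
\label{sec:stability}

Consider a forward complete system $\dot x=f(x)$, with $f$ of class $C^1$.

\begin{definition}
A nonempty compact invariant set $\mathcal A$ is \emph{stable} if every neighborhood of $\mathcal A$ contains all forward solutions that start sufficiently close to $\mathcal A$. It is \emph{asymptotically stable} if it also attracts all solutions starting in some neighborhood. It is \emph{globally asymptotically stable} if it is stable and attracts every solution.
\end{definition}

The following facts are, in order, \cite[Lemma 4.1]{khalil}, a consequence of the stable manifold theorem \cite[Chapter 9]{teschl}, and a consequence of the smooth converse Lyapunov theorem \cite{wilson}.

\begin{lemma}\label{lem:facts}
\leavevmode
\begin{enumerate}
\item[(i)] The limit set of a bounded solution is nonempty, compact, and invariant, and it attracts the solution.
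\item[(ii)] If a hyperbolic equilibrium has an eigenvalue with positive real part, then the initial states attracted to it form a set of measure zero.
\item[(iii)] An asymptotically stable set has arbitrarily small compact neighborhoods, contained in its region of attraction, with a smooth boundary on which $f$ points strictly inward.
\end{enumerate}
\end{lemma}

\section{Problem Statement}
\label{sec:problem}

Let $\theta$ be the heading, and put $e=(\cos\theta,\sin\theta)$ and $n=(-\sin\theta,\cos\theta)$. The vehicle center moves with velocity $ve$, and the sensor is displaced from it by $\rho n$. In terms of the sensor position $p\in\mathbb R^2$, the model of \cite{wang} is
\begin{equation}\label{eq:plant}
\dot p=(v-\rho\omega)e,\qquad \dot\theta=\omega,\qquad
J\dot\omega=-d_\omega\omega+\tau,\qquad \ym=\Phi(p),
\end{equation}
on $\mathbb R^2\times\mathbb S^1\times\mathbb R$. The constants $v,\rho,J,d_\omega$ are positive. We place the origin at the unknown source and consider two classes of fields.

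\begin{assumption}\label{ass:radial}
$\Phi(p)=\psi(|p|^2)$, where $\psi\in C^2([0,\infty))$ has positive derivative and tends to infinity.
\end{assumption}

\begin{assumption}\label{ass:general}
$\Phi\in C^2(\mathbb R^2)$, and there are $m,M>0$ such that, for all $p$,
\[
\|\nabla^2\Phi(p)\|\le M,\qquad |\nabla\Phi(p)|\ge m|p|,\qquad
\Phi(p)-\Phi(0)\ge \tfrac m2|p|^2 .
\]
\end{assumption}

Assumption~\ref{ass:radial} is the hypothesis of \cite{wang}. Assumption~\ref{ass:general} covers all strongly convex fields with bounded Hessian, but it requires neither convexity nor symmetry.

Fix an interval $\mathcal I=[\mu_{\min},\mu_{\max}]\subset(0,\infty)$, for instance the bias interval of \cite{wang}. A \emph{static law} is a feedback
\begin{equation}\label{eq:law}
\tau=F(\ym),\qquad F\in C^1(\mathbb R,\mathcal I).
\end{equation}
Under \eqref{eq:law}, all solutions exist for $t\ge0$. The yaw rate enters the forward invariant range
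\begin{equation}\label{eq:range}
\mu_{\min}/(2d_\omega)\le\omega\le 2\mu_{\max}/d_\omega
\end{equation}
in finite time, so we work in this range throughout.

Define the signed turning radius of the sensor and the center of rotation by
\[
\ell:=v/\omega-\rho,\qquad c:=p+\ell n .
\]
Define also
\begin{equation}\label{eq:G}
\mu^\star:=\frac{d_\omega v}{\rho},\qquad
G(y):=\rho\Big(\frac{\mu^\star}{F(y)}-1\Big),\qquad L:=G\circ\Phi .
\end{equation}
The torque $\mu^\star$ holds the sensor at rest, and $G(y)$ is the steady value of $\ell$ under the constant torque $F(y)$.

Since $\omega>0$, the unwrapped heading can serve as time. A prime will denote $d/d\theta$ along solutions. From $e'=n$, $n'=-e$, and $\ell'=v(d_\omega\omega-\tau)/(J\omega^3)$, the closed loop is
\begin{equation}\label{eq:loop}
p'=\ell e,\qquad c'=\ell' n,\qquad \ell'=\beta\,\big(L(p)-\ell\big),\qquad
\beta:=\frac{F(\ym)}{J\omega^2}.
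\end{equation}
By \eqref{eq:range}, there are positive constants, depending only on the vehicle and on $\mathcal I$, such that $\beta_1\le\beta\le\beta_2$ and $|\ell|,|G|\le\bar\ell$. The relation $c'=\ell'n$ is the classical evolute equation behind the Tait--Kneser theorem \cite{ghys}.

A \emph{source-centered motion} is the orbit of a solution with $c\equiv0$. Along it, $\ell$ is constant and the sensor stays at distance $|\ell|$ from the source. The \emph{desired motion} of \cite{wang} is the case $\ell=0$, in which the sensor rests at the source. It solves the closed loop only if $F(\Phi(0))=\mu^\star$, and we then call the law \emph{calibrated}. Our goal is to find the static laws for which $c(t)\to0$ and to bound the remaining distance from the sensor to the source.

\section{Control Designs and Main Results}
\label{sec:main}

We first treat radial fields, where the analysis is exact and the gain is arbitrary. We then remove the symmetry at the cost of a small slope. The last subsection gives the two limitations.

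\subsection{Monotone Design for Radial Fields}

Let Assumption~\ref{ass:radial} hold and write $s:=|p|^2$. The design condition is
\begin{equation}\label{eq:monotone}
|F-\mu^\star|\ \text{ is strictly increasing on }[\psi(0),\infty).
\end{equation}
Under \eqref{eq:monotone}, $\mu^\star-F$ has a constant sign $\sigma\in\{-1,1\}$ on $(\psi(0),\infty)$. Put
\[
R:=\sigma\ell,\qquad P(s):=|G(\psi(s))| .
\]
On either side of $\mu^\star$, the quantity $|G|$ increases strictly with $|F-\mu^\star|$. Hence $P$ is $C^1$ and increases strictly from $P_0:=P(0)\ge0$ to a finite limit $P_\infty$. The law is calibrated exactly when $P_0=0$. By \eqref{eq:loop},
\begin{equation}\label{eq:R}
R'=\beta\,\big(P(s)-R\big),\qquad |c'|=|R'| .
\end{equation}
The source-centered motions correspond to the solutions $R\ge0$ of
\begin{equation}\label{eq:fixed}
R=P(R^2).
\end{equation}
There is at least one, because $P$ is continuous, nonnegative, and bounded.

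\subsubsection{Convergence via an Exact Lyapunov Function}

Since $s=|c|^2-2\ell\,c\cdot n+\ell^2$ and $(|c|^2)'=2\ell'\,c\cdot n$, we have, wherever $R\ne0$,
\begin{equation}\label{eq:key}
\Big(\frac{|c|^2}{R}\Big)'=\Big(1-\frac{s}{R^2}\Big)R' .
\end{equation}
The position and heading enter the right-hand side only through $s$, which determines the reading.

Let $z(R):=P^{-1}(R)$ for $P_0\le R<P_\infty$, and let $z(R):=0$ for $0\le R\le P_0$. This function is continuous and nondecreasing. Fix $R_1\in(P_0,P_\infty)$. On the strip $0<R<P_\infty$, define
\begin{equation}\label{eq:V}
V:=\frac{|c|^2}{R}+U(R),\qquad U(R):=-R+\int_{R_1}^{R}\frac{z(r)}{r^2}\,dr .
\end{equation}
Equations \eqref{eq:R} and \eqref{eq:key} give
\begin{equation}\label{eq:Vdot}
V'=-\frac{\beta}{R^2}\,\big(s-z(R)\big)\big(P(s)-R\big)\le0 .
\end{equation}
Indeed, the last two factors have the same sign if $R\ge P_0$, and both are nonnegative if $R<P_0$. Since $z$ is nondecreasing and $z(r)\to0$ as $r\downarrow0$, we also have
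\begin{equation}\label{eq:U}
U(R)\ge-P_\infty-\frac{z(R_1)}{R},\qquad \lim_{R\downarrow0}R\,U(R)=0 .
\end{equation}

\begin{proposition}\label{prop:convergence}
Under Assumption~\ref{ass:radial} and \eqref{eq:monotone}, every solution is bounded, and each of its limit points lies on a source-centered motion.
\end{proposition}

\begin{proof}
The strip is forward invariant, because $R'\ge-\beta R$ and because $R'<0$ at $R=P_\infty$.

Suppose first that a solution never enters the strip. Then $R\ge P_\infty$ for all time, or $R\le0$ for all time. In both cases $R$ is monotone and bounded, so $|c'|=|R'|$ is integrable and $s$ is bounded. In the first case, $R'\le-\beta_1(P_\infty-P(\sup s))<0$ for all time, which is impossible. In the second case, $P(s)+|R|=R'/\beta$ is integrable and uniformly continuous, so it tends to zero. Then $P_0=0$, and the solution tends to the desired motion.

Now suppose that the solution is in the strip at some instant, with $V=V_1$. From then on,
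\begin{equation}\label{eq:cbound}
|c|^2\le RV_1-R\,U(R).
\end{equation}
By \eqref{eq:U}, $c$ and $s$ are bounded. By \eqref{eq:R}, every limit point satisfies $P_0\le R\le P(\sup s)<P_\infty$. If a limit point has $R=0$, then $P_0=0$, and \eqref{eq:U} and \eqref{eq:cbound} give $c=0$. Such a point lies on the desired motion.

Consider a limit point with $R>0$. The monotone function $V$ then has a finite limit. By Lemma~\ref{lem:facts}(i), $V$ is constant on a short orbit segment through that point. Suppose that $P(s)\ne R$ on a subinterval of this segment. Then \eqref{eq:Vdot} gives $s=z(R)$ there, which forces $R<P_0$ and $s\equiv0$. This contradicts $|p'|=R>0$.

Thus $P(s)=R$ on the segment, so $R$ is constant, and so is $s$. The identities $s'=2\ell\,p\cdot e$ and $(p\cdot e)'=\ell+p\cdot n$ give $p\cdot e=0$ and $p\cdot n=-\ell$. Hence $c=0$ and $R=P(R^2)$.
\end{proof}

\begin{proposition}\label{prop:gas}
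If, in addition, \eqref{eq:fixed} has only one solution $R_*\ge0$, then the corresponding motion is globally asymptotically stable.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:convergence}, only stability remains to be shown.

If $R_*>0$, then $P_0>0$. The derivative $dU/dR=z(R)/R^2-1$ equals $-1$ near zero, tends to infinity at $P_\infty$, and vanishes only at $R_*$. Thus $V$ has a strict minimum at $(c,R)=(0,R_*)$, and \eqref{eq:Vdot} gives stability.

If $R_*=0$, then $P(s)\le Ks$ on $[0,z(R_1)]$ for some $K$. Let $|c|,|R|\le\eta$ initially, with $\eta$ small. Consider the initial phase, possibly empty, during which $R<P(s)$. There $R$ increases, so \eqref{eq:R} gives $|c|\le2\eta+|R|$ and $|R|\le\eta+P(s)$. Therefore $\sqrt s\le4\eta+2P(s)$. By continuity, $\sqrt s\le5\eta$, $|R|\le2\eta$, and $|c|\le4\eta$ throughout this phase.

If the phase ends, then at its end either the state is on the desired motion, or $0<R\le2\eta$ and $s\le z(R)$. In the latter case $|c|\le\sqrt{z(R)}+R$, and integration by parts in \eqref{eq:V} gives
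\[
V\le2\sqrt{z(R)}+\frac{z(R_1)}{R_1}-\int_{z(R)}^{z(R_1)}\frac{ds}{P(s)} .
\]
The integral diverges as $R\downarrow0$. Hence $V\le-A(\eta)$ from then on, where $A(\eta)\to\infty$ as $\eta\to0$. It follows that $U(R)\le-A(\eta)$ and $|c|^2\le-R\,U(R)$ at all later times. By \eqref{eq:U}, $R$ and $c$ remain uniformly small.
\end{proof}

\subsubsection{Necessity via Linearization}

For any static law, the variables $c_1:=c\cdot e$, $c_2:=c\cdot n$, and $\ell$ obey the autonomous system
\begin{equation}\label{eq:reduced}
c_1'=c_2,\qquad c_2'=-c_1+\ell',\qquad
\ell'=\beta\,\big(G(\psi(s))-\ell\big),\qquad s=c_1^2+(c_2-\ell)^2 .
\end{equation}
Its equilibria $(0,0,\ell_*)$ are the source-centered motions. Put $q:=2\ell_*\frac{d}{ds}G(\psi(s))\big|_{s=\ell_*^2}$. With $\tilde\ell=\ell-\ell_*$, the third equation linearizes to $\tilde\ell'=\beta((q-1)\tilde\ell-qc_2)$. The characteristic polynomial is therefore
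\begin{equation}\label{eq:char}
\lambda^3+\beta\lambda^2+\lambda+\beta(1-q).
\end{equation}
It is Hurwitz exactly when $0<q<1$, and it has a root on the imaginary axis only when $q\in\{0,1\}$.

\begin{proposition}\label{prop:necessity}
If $|F-\mu^\star|$ is not strictly increasing on $\mathbb R$, then there are an increasing affine profile $\psi$ and a solution for which $c(t)\not\to0$.
\end{proposition}

\begin{proof}
If $F(y_0)=\mu^\star$ for some $y_0$, take $\psi(s)=y_0-1+s$. The sensor can then rest at distance one from the source. Otherwise $|G|$ is positive, of class $C^1$, and not strictly increasing. This leaves two cases.

Suppose that $|G|\equiv R_*$ on an interval $[y_0,y_1]$. Choose $\psi(0)=y_0$ and $\psi(4R_*^2)=y_1$. Every sensor circle of radius $R_*$ with center $0<|c|\le R_*$ is then traced by a solution.

Suppose instead that $|G|$ has negative derivative at some $y_0$. Put $R_*=|G(y_0)|$ and $\psi(s)=y_0+\kappa(s-R_*^2)$. Choose $\kappa>0$ so small that $|G|$ decreases on $\psi([0,\bar\ell^2])$. Then $R_*$ is the only solution of $R=|G(\psi(R^2))|$, so \eqref{eq:reduced} has exactly one equilibrium. At it $q<0$, so it is hyperbolic and unstable. If $c(t)\to0$, the limit set of the solution is an invariant subset of $\{c=0\}$, and so it is this equilibrium. By Lemma~\ref{lem:facts}(ii), this happens only for a null set of initial states.
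\end{proof}

\subsubsection{Characterization of the Static Laws}

Propositions~\ref{prop:convergence}--\ref{prop:necessity} together give the first main result.

\begin{theorem}\label{thm:radial}
Let $v,\rho,J,d_\omega>0$ and $F\in C^1(\mathbb R,\mathcal I)$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] In every field satisfying Assumption~\ref{ass:radial}, every solution of \eqref{eq:plant}--\eqref{eq:law} satisfies $c(t)\to0$.
\item[(b)] The function $|F-\mu^\star|$ is strictly increasing on $\mathbb R$.
\end{enumerate}
For a given field satisfying Assumption~\ref{ass:radial}, condition \eqref{eq:monotone} already implies that every solution satisfies
\begin{equation}\label{eq:bound}
c(t)\to0,\qquad
\limsup_{t\to\infty}|p(t)|\le\rho\sup_{y\ge\psi(0)}\Big|\frac{\mu^\star}{F(y)}-1\Big| .
\end{equation}
If \eqref{eq:fixed} also has a unique solution, then the source-centered motion is globally asymptotically stable. For a calibrated law, this motion is the desired motion.
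\end{theorem}

\begin{remark}
Condition (b) can be met with the prior information assumed in \cite{wang}, namely $v\le v_{\max}$, $d_\omega\le d_{\max}$, and $\mu_{\max}>d_{\max}v_{\max}/\rho$. Any strictly increasing $F$ with values in $(d_{\max}v_{\max}/\rho,\mu_{\max}]$ qualifies. By \eqref{eq:bound}, the limiting distance from the sensor to the source is at most $\rho(1-\mu^\star/\mu_{\max})<\rho$, whatever the inertia, radial profile, and initial state.
\end{remark}

With the velocity measurements used in the second design of \cite{wang}, the remaining distance can be prescribed.

\begin{corollary}\label{cor:velocity}
Let Assumption~\ref{ass:radial} hold. Let $k>0$, and let $g\in C^1(\mathbb R,[0,\bar g])$ be strictly increasing, with $\bar g<v$. Under the feedback
\[
\tau=k\big(v-\rho\omega-g(\ym)\big),
\]
every solution of \eqref{eq:plant} satisfies $c(t)\to0$ and
\[
\limsup_{t\to\infty}|p(t)|\le\frac{d_\omega v/k+\rho\bar g}{v-\bar g}.
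\]
\end{corollary}

\begin{proof}
The closed loop is \eqref{eq:plant}--\eqref{eq:law} with damping $d_\omega+k\rho$, law $F=k(v-g)$, and interval $[k(v-\bar g),kv]$. Its resting torque is $\mu^\star+kv$. The difference from $F$ is $\mu^\star+kg$, which is positive and strictly increasing. Now apply \eqref{eq:bound}.
\end{proof}

\begin{remark}
The independence of $J$ is tied to the sensor placement. Suppose that $\rho=0$ and the sensor is a distance $a>0$ ahead of the vehicle, as in \cite{sk-torque}. Then \eqref{eq:reduced} holds with $G=d_\omega v/F$ and $s=(c_1+a)^2+(c_2-\ell)^2$. The coefficient of $\lambda$ in \eqref{eq:char} becomes $1-qad_\omega/(Jv)$, so the Hurwitz property requires $q\,(Jv-ad_\omega)>0$. Neither the equilibria nor $q$ depend on $J$. Hence no static law makes a given circle exponentially stable for inertias on both sides of $ad_\omega/v$.
\end{remark}

\subsection{Small-Slope Design for Nonradial Fields}

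Let Assumption~\ref{ass:general} hold. The reading no longer determines $s$, so \eqref{eq:V} is not available. We use the law
\begin{equation}\label{eq:law2}
\tau=\mu-b\arctan(\varepsilon\,\ym),
\end{equation}
where $\mu$, $b$, and $\varepsilon\le1$ are positive constants such that
\begin{equation}\label{eq:cond2}
[\mu-b\pi/2,\ \mu+b\pi/2]\subset\mathcal I,\qquad
\varepsilon|\Phi(0)|\le1,\qquad \ell_0:=L(0)\ge0 .
\end{equation}
The number $\ell_0=\rho(\mu^\star/F(\Phi(0))-1)$ is the calibration error, expressed as a length. The last condition says that the torque at the source is at most $\mu^\star$.

In this subsection, $C$ denotes a positive constant that may change from line to line. It depends only on the vehicle, $\mathcal I$, $b$, $m$, and $M$. The same applies to the constants in $O(\cdot)$, to those in the two-sided bound $\asymp$, and to the phrase ``for small $\varepsilon$''.

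Write $L(x)=\hat G(u)$, where $u=\varepsilon\Phi(x)$ and $\hat G(u)=d_\omega v/(\mu-b\arctan u)-\rho$. Then $d\hat G/du\asymp(1+u^2)^{-1}$ and $|d^2\hat G/du^2|\le C(1+u^2)^{-3/2}$. Put $w(x):=1+\varepsilon|x|^2$ and $L_\infty:=\hat G(\infty)$. Assumption~\ref{ass:general} gives $\Phi(x)-\Phi(0)\asymp|x|^2$ and $|\nabla\Phi(x)|\asymp|x|$. With \eqref{eq:cond2}, this gives $1+u^2\asymp w^2$. Integration in $u$ and the chain rule now yield
\begin{equation}\label{eq:est}
L-\ell_0\asymp\frac{\varepsilon|x|^2}{w},\qquad
L_\infty-L\asymp\frac1w,\qquad
|\nabla L|\asymp\frac{\varepsilon|x|}{w^2},\qquad
\|\nabla^2L\|\le\frac{C\varepsilon}{w^2}.
\end{equation}
With $\nu:=\varepsilon^{1/4}$, it follows that $|\nabla L|\le C\nu^2/w$ and $|\nabla(L/w)|\le C\nu^2$.

As in guiding-center theory \cite{northrop}, we evaluate the field at the center of rotation. From now on,
\[
w:=w(c),\qquad \Lambda:=L(c),\qquad \Delta:=\ell-\Lambda,\qquad
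\mathcal C:=\{|\Delta|\le\nu\Lambda/w\}.
\]
Since $|p-c|\le\bar\ell$, we have $w(x)\asymp w$ on the segment from $c$ to $p$.

\begin{proposition}\label{prop:cone}
For small $\varepsilon$, the set $\mathcal C$ is forward invariant. While a solution is outside $\mathcal C$, the quantity $|\Delta|$ decreases exponentially, and $c$ moves by at most $C$ times the initial value of $|\Delta|$. If a solution never enters $\mathcal C$, then $\ell_0=0$ and the solution tends to the desired motion.
\end{proposition}

\begin{proof}
Outside $\mathcal C$, we have $\Lambda<w|\Delta|/\nu$, and hence
\[
|L(p)-\Lambda|\le C\nu^2(|\Delta|+\Lambda)/w\le C\nu|\Delta| .
\]
By \eqref{eq:loop}, $\ell'=-\beta\Delta(1+O(\nu))$ and $|c'|\le C|\Delta|$. Thus $\Lambda'$ and $(\Lambda/w)'$ are both $O(\nu^2|\Delta|)$. For small $\varepsilon$, this gives
\[
|\Delta|'\le-\tfrac12\beta_1|\Delta|,\qquad (|\Delta|-\nu\Lambda/w)'\le0,
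\]
which proves the first two claims. If the solution remains outside $\mathcal C$, then $c$ converges, $\Delta\to0$, and $\Lambda\le w|\Delta|/\nu\to0$. By \eqref{eq:est}, $\ell_0=0$, $c\to0$, and $\ell\to0$.
\end{proof}

In $\mathcal C$, the value $\Lambda=0$ occurs only on the desired motion of a calibrated law. No other solution reaches this invariant set in finite time, so we may assume $\Lambda>0$. Define
\[
\xi:=\frac{\Delta}{\Lambda},\quad g_1:=\nabla L(c)\cdot e,\quad g_2:=\nabla L(c)\cdot n,\quad
\gamma:=|\nabla L(c)|,\quad N:=\sqrt{\xi^2+\gamma^2},\quad h:=\frac{\varepsilon\ell_0}{w^2}.
\]
Then $N\le C\nu/w$ in $\mathcal C$. Consider
\begin{equation}\label{eq:W}
W:=\ln\Lambda+\tfrac12\xi^2+\delta\,g_1\big(\xi+\tfrac12g_2\big),\qquad
\delta:=\frac{\beta_1}{2(1+\beta_2^2)} .
\end{equation}
The last term is a cross term of the kind commonly used to make a Lyapunov function strict \cite{malisoff}.

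\begin{proposition}\label{prop:W}
There are $\kappa,C_1>0$, with the same dependence as $C$, such that for small $\varepsilon$,
\begin{equation}\label{eq:Wdot}
W'\le-\kappa N\,(N-C_1h)\quad\text{in }\mathcal C .
\end{equation}
Moreover, for every value $W_1$ taken by $W$ in $\mathcal C$, the set $\mathcal C\cap\{W\le W_1\}$ is bounded.
\end{proposition}

\begin{proof}
Put $\zeta:=\xi+g_2$ and $E:=\nu N+h$. By \eqref{eq:est},
\[
\frac{\varepsilon\Lambda}{w^2}\le h+\frac{C\varepsilon^2|c|^2}{w^3}\le h+C\nu^2\gamma\le CE .
\]
Since $p=c-\ell n$ and $\ell=\Lambda(1+\xi)$, Taylor's formula gives $L(p)=\Lambda-\ell g_2+O(\Lambda E)$. Therefore
\[
\ell'/\Lambda=-\beta\zeta+O(E).
\]
In particular, $|c'|\le C\Lambda$, so $\|\nabla^2L(c)\|\,|c'|\le CE$. Using $\Lambda'=g_2\ell'$ and $\xi'=\ell'/\Lambda-(1+\xi)\Lambda'/\Lambda$, we obtain
\begin{align*}
(\ln\Lambda)'&=-\beta\zeta g_2+O(NE), & \xi'&=-\beta\zeta+O(E),\\
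g_1'&=g_2+O(E), & g_2'&=-g_1+O(E).
\end{align*}
Substitution into \eqref{eq:W}, followed by Young's inequality, yields
\[
W'=-\beta\zeta^2-\frac\delta2\gamma^2+\delta\zeta(g_2-\beta g_1)+O(NE)
\le-\frac{\beta_1}{2}\zeta^2-\frac\delta4\gamma^2+C\nu N^2+CNh .
\]
Since $\zeta^2+\gamma^2\asymp N^2$, this proves \eqref{eq:Wdot} for small $\varepsilon$.

Completing the square in $\xi$ gives
\begin{equation}\label{eq:Wbounds}
\ln\Lambda-C\gamma^2\le W\le\ln\Lambda+CN^2 .
\end{equation}
By \eqref{eq:est}, $\ln L_\infty-\ln\Lambda\ge1/(Cw)$, whereas $N^2\le C\nu^2/w^2$. So for small $\varepsilon$, we have $W<\ln L_\infty$ throughout $\mathcal C$. Also $W\to\ln L_\infty$ uniformly as $|c|\to\infty$. This proves the boundedness claim.
\end{proof}

The second main result follows from these two propositions.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass:general} hold. There are $\varepsilon_0,C_0>0$, depending only on $v,\rho,J,d_\omega,\mathcal I,b,m,M$, with the following property. If $0<\varepsilon\le\varepsilon_0$ and \eqref{eq:cond2} holds, then every solution of \eqref{eq:plant} under \eqref{eq:law2} satisfies
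\[
\limsup_{t\to\infty}|p(t)|\le C_0\,\ell_0 .
\]
If $\ell_0=0$, the desired motion is globally asymptotically stable.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:cone}, the limit need only be checked for solutions that enter $\mathcal C$.

Let $\ell_0=0$. Then $h=0$ and $W'\le-\kappa\gamma^2$, so the solution is bounded. By \eqref{eq:est} and \eqref{eq:Wbounds}, $\gamma^2/\exp(W)$ has a positive lower bound along it. Hence $\exp(-W)$ grows at least linearly. Thus $\Lambda\to0$, and so $c\to0$ and $\ell\to0$.

For stability, start close to the desired motion. Proposition~\ref{prop:cone} keeps $c$ and $\Delta$ small until the solution enters $\mathcal C$. Afterwards, $W$ decreases and $|W-\ln\Lambda|\le C\nu^2$, so $\Lambda$ stays below twice its value at entry. By \eqref{eq:est} and $0\le\ell\le2\Lambda$, both $c$ and $\ell$ stay small.

Now let $\ell_0>0$, and put $\mathcal B:=\mathcal C\cap\{N\le2C_1h\}$. On $\mathcal B$, the inequality $\gamma\le2C_1h$ and \eqref{eq:est} give $|c|\le C\ell_0$. Thus $\mathcal B$ is compact, and it contains the points with $c=0$ and $\xi=0$. By \eqref{eq:est} and \eqref{eq:Wbounds},
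\[
W_{\mathcal B}:=\max_{\mathcal B}W\le\ln\ell_0+C\varepsilon\ell_0 .
\]
Outside $\mathcal B$, we have $W'\le-2\kappa C_1^2h^2$, and $h$ is bounded away from zero on bounded sets. By Proposition~\ref{prop:W}, the solution is bounded, enters $\{W\le W_{\mathcal B}\}$ in finite time, and stays there.

On that set, put $\chi:=|c|^2/w$. Then \eqref{eq:est} and \eqref{eq:Wbounds} give
\[
\frac{\varepsilon\chi}{C\Lambda}\le\frac{\Lambda-\ell_0}{\Lambda}\le\ln\frac{\Lambda}{\ell_0}
\le C\varepsilon\ell_0+C\varepsilon^2\chi .
\]
Since $\ell_0\le\Lambda\le\bar\ell$ and $\Lambda\le\ell_0+C\varepsilon\chi$, we get $\chi\le C\ell_0^2+C\varepsilon\chi$. For small $\varepsilon$, it follows that $\chi\le C\ell_0^2$ and $1/w=1-\varepsilon\chi\ge1/2$. Therefore $|c|\le C\ell_0$ and $\Lambda\le C\ell_0$. Finally, $|p|\le|c|+2\Lambda\le C_0\ell_0$.
\end{proof}

\begin{remark}
Here $\varepsilon$ is a slope, and it plays a different role from the dither period in \cite{sk-torque,wang}. One value serves all initial states, and the torque stays in $\mathcal I$ however small $\varepsilon$ is. The residual error is controlled by the calibration alone.
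\end{remark}

\subsection{Limitations of Static Feedback}

Inertia is usually an obstacle to carrying kinematic designs over to real vehicles. For static laws, it is what makes convergence possible.

\begin{proposition}\label{prop:noinertia}
Let $J=0$, so that $\omega=F(\Phi(p))/d_\omega$ and the state is $(p,\theta)$. For any $\Phi\in C^1(\mathbb R^2)$ and any static law, neither the set $\{p=0\}$ nor any compact set on which $L\neq0$ is asymptotically stable. In particular, no source-centered motion is asymptotically stable.
\end{proposition}

\begin{proof}
Where $L\ne0$, the vector field is $\omega LZ$, with $Z:=(e(\theta),1/L(p))$. The field $Z$ has zero divergence in $(p,\theta)$. Suppose that one of the stated sets, $\mathcal A$, is asymptotically stable. Let $\mathcal U$ be a component, meeting $\mathcal A$, of a small neighborhood given by Lemma~\ref{lem:facts}(iii).

If $L\ne0$ on $\mathcal A$, then $L$ has one sign on $\mathcal U$. So $Z$ has nonzero flux through $\partial\mathcal U$, contrary to the divergence theorem.

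If $\mathcal A=\{p=0\}$, then $L\ne0$ on $\mathcal U\setminus\mathcal A$, because the sensor rests forever at a zero of $L$. The set $\mathcal U\setminus\mathcal A$ is connected, so the flux through $\partial\mathcal U$ is again nonzero. The flux through a thin torus $\{|p|=\eta\}$ vanishes, since $e(\theta)$ has zero mean. This contradicts the divergence theorem on $\mathcal U\cap\{|p|\ge\eta\}$.
\end{proof}

The second limitation arises because a monotone law must spread a bounded torque range over all distances.

\begin{proposition}\label{prop:time}
Let Assumption~\ref{ass:radial} and \eqref{eq:monotone} hold. There is $C_2>0$, depending only on the vehicle and on $\mathcal I$, such that every solution starting in \eqref{eq:range} with $|p(0)|=D\ge C_2$ satisfies $|p(t)|>D/2$ for $0\le t<D^2/C_2$.
\end{proposition}

\begin{proof}
Suppose that $L(p)$ stays in an interval of length $a$ while $\theta$ increases by $T$. By \eqref{eq:loop}, the distance from $\ell$ to that interval is at most $2\bar\ell$ and decays at rate at least $\beta_1$. Hence $\int|c'|\,d\theta\le\beta_2(aT+2\bar\ell/\beta_1)$. The net displacement of the sensor is therefore at most $A+\beta_2aT$, where $A:=2\bar\ell(1+\beta_2/\beta_1)$.

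Divide $\{D/2\le|p|\le D\}$ into $K=\lfloor D/(4A)\rfloor$ annuli of width at least $2A$. Let $a_j$ be the oscillation of $L$ on the $j$th annulus. Crossing it takes an angle $T_j\ge A/(\beta_2a_j)$. Monotonicity gives $\sum_ja_j\le\bar\ell$, so the Cauchy--Schwarz inequality gives $\sum_jT_j\ge AK^2/(\beta_2\bar\ell)$. The claim follows from the upper bound on $\omega$ in \eqref{eq:range}.
\end{proof}

\section{Numerical Example}
\label{sec:example}

We use the data of \cite{wang}, in SI units: $J=0.06$, $d_\omega=0.12$, $\rho=0.15$, $v=0.8$, $\psi(s)=s$, and $\mathcal I=[0.03,1.4]$. Then $\mu^\star=0.64$, and its known upper bound is $4/3$. The oscillatory torque simulated in \cite{wang} has amplitude $30$ when the filter output is zero. The values below come from \eqref{eq:fixed} and \eqref{eq:char}, not from simulation.

The law $\tau=1.37+0.03\tanh\ym$ uses only the upper bound on $\mu^\star$. The map $R\mapsto P(R^2)$ is a contraction of $[0,P_\infty]$, with fixed point $R_*\approx0.080$. By Theorem~\ref{thm:radial}, this circle is globally asymptotically stable. The torque range is very narrow, however, and the local decay rate is only about $2.4\times10^{-4}\,\mathrm{s}^{-1}$.

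Better knowledge of $\mu^\star$ permits a wider range. For $\ym\ge0$, consider
\[
\tau=\frac{0.096}{0.15+\ell_0+\ym/(1+\ym)},\qquad\text{so that}\qquad P(s)=\ell_0+\frac{s}{1+s}.
\]
The map $R\mapsto P(R^2)$ has Lipschitz constant below $0.65$, so \eqref{eq:fixed} has a unique solution. For $\ell_0=0.05$, the torque stays in $(0.08,0.48]$, the globally stable circle has $R_*\approx0.053$, and the local decay rate is about $0.086\,\mathrm{s}^{-1}$. For $\ell_0=0$, the desired motion is globally asymptotically stable, and the torque never exceeds $0.64$.

\section{Conclusion}
\label{sec:conclusion}

A torque-controlled vehicle with a lateral sensor can seek a source with its torque set by the current reading alone. In radial fields, strict monotonicity of $|F-\mu^\star|$ is necessary and sufficient for centering the motion on the source for all profiles and initial states. Under Assumption~\ref{ass:general}, a law of small slope gives a global bound proportional to a one-sided calibration error. Both results depend on inertia. It remains open how closely the quadratic travel-time bound can be approached, how large a slope a given anisotropy allows, and how measurement noise affects the weak drift far from the source.

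\begin{thebibliography}{99}

\bibitem{wang} B. Wang, Nonholonomic source seeking by torque tuning: Local and semi-global feedbacks, arXiv:2607.02458 (2026).

\bibitem{zhang} C. Zhang, D. Arnold, N. Ghods, A. Siranosian, M. Krsti\'c, Source seeking with non-holonomic unicycle without position measurement and with tuning of forward velocity, Systems Control Lett. 56 (2007) 245--252.

\bibitem{cochran} J. Cochran, M. Krsti\'c, Nonholonomic source seeking with tuning of angular velocity, IEEE Trans. Automat. Control 54 (2009) 717--731.

\bibitem{durr} H.-B. D\"urr, M. Krsti\'c, A. Scheinker, C. Ebenbauer, Extremum seeking for dynamic maps using Lie brackets and singular perturbations, Automatica 83 (2017) 91--99.

\bibitem{rodrigues} V. H. P. Rodrigues, T. R. Oliveira, M. Krsti\'c, Nonholonomic event-triggered source seeking, arXiv:2611.26802 (2026).

\bibitem{yang} X. Yang, F. Dong, B. Zhou, Dual-channel source seeking for nonholonomic vehicles: From persistent drift to adaptive tracking, arXiv:2612.38540 (2026).

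\bibitem{matveev} A. S. Matveev, H. Teimoori, A. V. Savkin, Navigation of a unicycle-like mobile robot for environmental extremum seeking, Automatica 47 (2011) 85--91.

\bibitem{bullo} F. Bullo, Averaging and vibrational control of mechanical systems, SIAM J. Control Optim. 41 (2002) 542--562.

\bibitem{sk-nonlocal} R. Suttner, M. Krsti\'c, Nonlocal nonholonomic source seeking despite local extrema, arXiv:2303.16027 (2023).

\bibitem{sk-delay} R. Suttner, M. Krsti\'c, Overcoming local extrema in torque-actuated source seeking using the divergence theorem and delay, Automatica 167 (2024).

\bibitem{friedrich} B. M. Friedrich, F. J\"ulicher, Chemotaxis of sperm cells, Proc. Natl. Acad. Sci. USA 104 (2007) 13256--13261.

\bibitem{mijalkov} M. Mijalkov, A. McDaniel, J. Wehr, G. Volpe, Engineering sensorial delay to control phototaxis and emergent collective behaviors, Phys. Rev. X 6 (2016) 011008.

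\bibitem{sk-torque} R. Suttner, M. Krsti\'c, Source seeking with a torque-controlled unicycle, IEEE Control Syst. Lett. 7 (2023) 79--84.

\bibitem{khalil} H. K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.

\bibitem{teschl} G. Teschl, Ordinary Differential Equations and Dynamical Systems, American Mathematical Society, 2012.

\bibitem{wilson} F. W. Wilson, Smoothing derivatives of functions and applications, Trans. Amer. Math. Soc. 139 (1969) 413--428.

\bibitem{ghys} \'E. Ghys, S. Tabachnikov, V. Timorin, Osculating curves: Around the Tait--Kneser theorem, Math. Intelligencer 35 (2013) 61--66.

\bibitem{northrop} T. G. Northrop, The Adiabatic Motion of Charged Particles, Interscience, 1963.

\bibitem{malisoff} M. Malisoff, F. Mazenc, Constructions of Strict Lyapunov Functions, Springer, 2009.

\end{thebibliography}

\end{document}
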